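# INADMISSIBILITY OF THE LEAST SQUARES LINE FITTED TO FOUR BIVARIATE NORMAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## SECTION 1
## INTRODUCTION

We study two questions about regression on normally distributed predictors, with quadratic loss, when there are at most two coefficients. Section 2 asks whether least squares can be improved at all. Section 3 asks for which sample sizes, and by what kind of estimator.

In 1960 Stein [13] showed that the least squares slopes are inadmissible with three or more such predictors. Under the same restriction Baranchik [1], [2] found explicit improvements for estimating

(i) the regression function,

(ii) the slopes, and

(iii) the mean of the predictand, the means of the predictors being known.

Takada [14] enlarged this family, and Dicker [7] and Huber and Leeb [9] studied such estimators with many predictors. Brown [5] carried problem (iii) down to two predictors of known covariance. All of these improvements involve at least three coefficients. With two coefficients least squares is admissible for every fixed design [12], and Stein [13] proved that the least squares line is admissible for a bivariate normal sample of size $n\ge6$. Its risk is finite as soon as $n\ge4$.

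In section 2 we show that one predictor is enough when $n=4$. For four bivariate normal observations, with all five parameters unknown, we construct a fitted line that has smaller mean squared error than the least squares line at every abscissa and every parameter point. It improves on least squares in problems (i), (ii) and (iii) at once. The construction also works for four observations on two predictors when all means are known to be zero.

Section 3 gives two limits to this example. First, in each of these problems least squares is admissible for every $n\ge5$. Second, with one predictor and $n=4$, no estimator that is equivariant under changes of the origin and unit of the predictor can improve on it in problem (i) or (ii). The improvement in section 2 is presumably very small, and we claim no practical value for it.

## SECTION 2
## IMPROVING ON LEAST SQUARES WITH FOUR OBSERVATIONS

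### 2.1 The problem.

In the *intercept model*, $(Y_i,Z_i)$, $i=1,\dots,n$, are independent, with $Z_i\sim N(\zeta,\gamma)$ and $Y_i\mid Z_i\sim N(\alpha+\beta Z_i,\sigma^2)$. The loss in problem (i) is

$$\big\{[\hat\alpha-\alpha+(\hat\beta-\beta)\zeta]^2+\gamma(\hat\beta-\beta)^2\big\}/\sigma^2. \tag{2.1.1}$$

Problem (ii) keeps only the second term. Problem (iii) keeps only the first, with $\zeta=0$ known.

In the *zero-mean model* there is no intercept, and the $p$ predictors are $N_p(0,\Gamma)$. Both $\Gamma$ and $\sigma^2$ are unknown, and the loss is $(\hat\beta-\beta)'\Gamma(\hat\beta-\beta)/\sigma^2$.

We take Stein's admissibility results from the summary in [1, §3.1]. Besides the result on the line quoted above, it lists admissibility of the slopes for $p=1$, $n\ge4$ and for $p=2$, $n\ge6$. We read these two statements as referring to the zero-mean model, which is the model of the risk formula $p/(n-p-1)$ quoted in [1, (3.2.8)]. For the intercept model the first would be false at $n=4$, by Theorem 1 below.

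At small sample sizes the least squares error has heavy tails, and the moment condition of James and Stein [10] for two location parameters fails. It is known that best invariant location estimators can be inadmissible without moment conditions (Brown [4], Perng [11]). See also Takanashi and McAlinn [15] on inadmissibility and transience. Here there is the further difficulty that the error distribution depends on $\zeta$, $\gamma$ and $\sigma$, and one estimator must serve for all their values.

We treat both models through the following form. Let $J\ne0$ be a known vector, and let

$$Z\sim N_n(\zeta J,\gamma I),\qquad Y\mid Z\sim N_n(\alpha J+\beta Z,\sigma^2I). \tag{2.1.2}$$

The intercept model has $J=(1,\dots,1)'$. The zero-mean model with $p=2$ has this form conditionally on the vector $J$ of values of its first predictor. Put

$$\bar Y=J'Y/\|J\|^2,\qquad \bar Z=J'Z/\|J\|^2,$$

$$T=\|Y-\bar YJ\|^2,\quad V=\|Z-\bar ZJ\|^2,\quad U=Y'(Z-\bar ZJ),\quad R^2=U^2/(TV).$$

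The least squares estimators are $\hat\beta_0=U/V$ and $\hat\alpha_0=\bar Y-\hat\beta_0\bar Z$.

Write $V=\gamma r^2$, $N=\|J\|(\bar Z-\zeta)/\sqrt\gamma$ and $T(1-R^2)=\sigma^2S^2$. Let $\epsilon_1,\epsilon_2$ be the coordinates of $(Y-\alpha J-\beta Z)/\sigma$ along the orthonormal vectors $J/\|J\|$ and $(Z-\bar ZJ)/\sqrt V$. Then $r\sim\chi_{n-1}$, $S\sim\chi_{n-2}$ and the standard normal variables $N,\epsilon_1,\epsilon_2$ are independent. Moreover

$$u:=\frac{\|J\|\bar Y}{\sigma}=a+bN+\epsilon_1,\qquad w:=\frac{\sqrt V\hat\beta_0}{\sigma}=br+\epsilon_2, \tag{2.1.3}$$

where $a=\|J\|(\alpha+\beta\zeta)/\sigma$ and $b=\beta\sqrt\gamma/\sigma$. We write $B=(1+b^2)^{1/2}$, and $\varphi$ for the standard normal density.

### 2.2 A family of estimators and its risk.

For the rest of section 2, $n=4$. Given constants $\kappa,\eta,c\in(0,1]$, define

$$W=\left(\frac{T+\kappa^2\|J\|^2\bar Y^2}{T(1-R^2)}\right)^{1/6},\qquad f=\frac{(1-R^2)^{2/3}}{W^2+(W+\eta\log V)^2},$$

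$$\hat\beta=(1-cf)\hat\beta_0,\qquad \hat\alpha=\bar Y-\hat\beta\bar Z. \tag{2.2.1}$$

Like Baranchik's estimators, this one flattens the least squares line about the centroid. The amount of flattening, however, depends on $\bar Y$ and $V$ as well as on $R^2$.

Put $v=\kappa|u|$ and $L=\eta\log V$. Then $f=F^{-2/3}/D$, where

$$F=1+\frac{w^2}{S^2},\qquad W=\Big(1+\frac{w^2+v^2}{S^2}\Big)^{1/6},\qquad D=W^2+(W+L)^2.$$

We regard $f$ as a function of $(w,u,S,L)$, and denote partial derivatives by subscripts. Clearly $0<f\le1$ and

$$(W+|L|)^2/5\le D\le2(W+|L|)^2. \tag{2.2.2}$$

Differentiating, and using $|\partial\log D/\partial W|\le3/W$, we find

$$-f_L=\frac{2(W+L)}{F^{2/3}D^2},\qquad |f_u|\le\frac{\kappa vf}{S^2+w^2+v^2}. \tag{2.2.3}$$

In particular $|f_L|\le2$ and $|f_u|\le1/S$. These bounds justify the differentiations under the expectation sign below.

Let $\epsilon_3,\epsilon_4$ be two more independent standard normal variables, and let $w^*=(w^2+\epsilon_3^2+\epsilon_4^2)^{1/2}$. A star on a function means that $w$ is replaced by $w^*$. Let $E^*$ denote expectation when $r$ is given the density $2\varphi(r)$, $r>0$, in place of its true density $2r^2\varphi(r)$.

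Fix an abscissa $z$ and put $\lambda=\|J\|(z-\zeta)/\sqrt\gamma$. The standardized reduction in mean squared error at $z$ is

$$\Delta=\frac{\|J\|^2}{\sigma^2}\Big\{E(\hat\alpha_0+\hat\beta_0z-\alpha-\beta z)^2-E(\hat\alpha+\hat\beta z-\alpha-\beta z)^2\Big\}.$$

**Lemma 1.** *We have $\Delta=2cI_1+4c\eta I_2-c^2I_3$, where*

$$I_1=(1+\lambda^2)E^*[r^2f^*]-\lambda bE^*[r^2f_u^*],$$

$$I_2=E^*[-(\lambda-N)^2f_L^*],\qquad I_3=E^*[(\lambda-N)^2w^2f^2].$$

**Proof.** The error of $\hat\alpha+\hat\beta z$ is $\sigma/\|J\|$ times

$$\epsilon_1+(\lambda-N)(\epsilon_2-cwf)/r.$$

Hence

$$\Delta=2cE^*[(\lambda-N)^2\epsilon_2wf]+2cE^*[(\lambda-N)r\epsilon_1wf]-c^2I_3. \tag{2.2.4}$$

For the moment hold $\mu=br$, $\nu=a+bN$ and $L$ fixed. Let $H(\mu,\nu,L)$ and $\bar f(\mu,\nu,L)$ be the expectations of $wf$ and $f^*$ over $S,\epsilon_1,\dots,\epsilon_4$. Then $\epsilon_2wf$ and $\epsilon_1wf$ have expectations $H_\mu$ and $H_\nu$. For $\mu\ne0$ the density of $w^*$ is

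$$(x/\mu)[\varphi(x-\mu)-\varphi(x+\mu)],\qquad x>0.$$

Since $f$ is even in $w$, we obtain the classical identity $H=\mu\bar f$. The function $\bar f$ and its first derivatives are bounded.

Now $L=\eta\log\gamma+2\eta\log r$, so that

$$\frac{d}{dr}\big[r\bar f(br,\nu,L)\big]=H_\mu+2\eta\bar f_L.$$

Integration by parts against $2\varphi(r)$ shows that the first expectation in (2.2.4) equals

$$E^*[(\lambda-N)^2(r^2\bar f-2\eta\bar f_L)]. \tag{2.2.5}$$

The second equals $E^*[(\lambda-N)r^2b\bar f_\nu]$. Since $b\bar f_\nu=\partial\bar f/\partial N$, integration by parts in $N$ turns it into

$$E^*[\{N(\lambda-N)+1\}r^2\bar f].$$

The coefficients of $r^2\bar f$ in these two expressions add up to $1+\lambda^2-\lambda N$. Finally, $E^*[Nr^2\bar f]=bE^*[r^2f_u^*]$. Q.E.D.

For general $n$ the factor $r^2$ in (2.2.5) would be $r^2-(n-4)$. This is where the argument needs $n=4$.

### 2.3 Bounds for the terms of the risk.

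In this subsection $C$ denotes an absolute constant, not always the same one. In particular it does not depend on $\kappa$, $\eta$, $J$ or the parameters. Put

$$L_0=\eta\log(\gamma/B^2),\quad \Lambda=1+|L_0|,\quad d=\Lambda+v^{1/3},\quad G=B^{-4/3}(B^{1/3}+d)^{-2}.$$

Let $E_u^*$ denote $E^*$ conditional on $(N,\epsilon_1)$. This conditioning fixes $u$, $v$, $d$ and $G$.

**Lemma 2.**

(a) $E_u^*[r^2f^*]\ge G/C$.

(b) $|b|\,E_u^*[r^2|f_u^*|]\le C\kappa G$.

(c) $E_u^*[-f_L^*]\ge(v^{1/3}/C-C\Lambda)/(Bd^4)$.

(d) $E_u^*[w^2f^2]\le C(v^{1/3}+\Lambda)/(Bd^4)$.

**Proof.** Let $m=Br$ and $M=1+m$, so that $L=L_0+2\eta\log m$. Write $\log^-m=\max(0,-\log m)$ and

$$\Theta=(1+S)(1+|\epsilon_2|)(1+r)(1+\log^-m).$$

We first prepare the upper bounds. Since $m\le r+|\epsilon_2|+|w|$ and $1+|w|\le(1+S)F^{1/2}$, we have $M\le\Theta F^{1/2}\le\Theta W^3$. Also $v\le\Theta W^3$ and

$$\Lambda\le1+|L|+2\log^-m+6M^{1/3}.$$

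As $W\ge1$, it follows that $M^{1/3}+d\le10\Theta(W+|L|)$. By (2.2.2),

$$F^{-1/2}\le\frac{\Theta}{M},\qquad D^{-1/2}\le\frac{C\Theta}{M^{1/3}+d}. \tag{2.3.1}$$

The same argument applies to $F^*$ and $D^*$, because $w^*\ge|w|$. Under $E^*$ the density of $m$ is $2\varphi(m/B)/B$, and $(1+r)^7\varphi(r)$ is bounded. Thus, for any function $\psi\ge0$,

$$E_u^*[\Theta^7\psi(m)]\le\frac CB\int_0^\infty(1+\log^-m)^7\psi(m)\,dm. \tag{2.3.2}$$

For the lower bounds we use the event

$$\mathcal A=\{1\le S\le2,\ \ |\epsilon_2|,|\epsilon_3|,|\epsilon_4|\le1\}.$$

It is independent of $r$ and has a fixed positive probability. On $\mathcal A\cap\{m\ge1\}$ we have $w^*\le3m$ and $|L|\le\Lambda+6m^{1/3}$. Therefore, on this event,

$$F^*\le10m^2,\qquad D^*\le C(m^{1/3}+d)^2,\qquad W^*\ge(v/2)^{1/3}. \tag{2.3.3}$$

(a) Restrict the expectation to $\mathcal A\cap\{1\le r\le2\}$, where $B\le m\le2B$, and apply (2.3.3).

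(b) We may suppose $b\ne0$ and $v>0$. Since $M\ge B\min(1,r)$, (2.3.1) gives

$$r^2f^*\le C\Theta^{10/3}r^2\min(1,r)^{-2}G\le C\Theta^6G.$$

By (2.2.3) the left side of (b) is therefore at most

$$C\kappa G\,|b|\,E_u^*\Big[\Theta^6\frac{v}{w^2+v^2}\Big].$$

The distribution of $w$, weighted by $\Theta^6$, has density at $x$ at most

$$C\int_0^\infty(1+\log^-Br)^6(1+|x-br|)^6\varphi(x-br)\,dr.$$

The range $r<1/B$ contributes at most $C/B\le C/|b|$. The range $r\ge1/B$ also contributes at most $C/|b|$. Since $\int v(x^2+v^2)^{-1}dx=\pi$, (b) follows.

(c) We have $L\ge-\Lambda-2\log^-m\ge-2\Lambda\Theta$. By (2.2.3) and (2.3.1),

$$-f_L^*\ge\frac{2W^*}{(F^*)^{2/3}(D^*)^2}-\frac{C\Lambda\Theta^7}{M^{4/3}d^4}.$$

By (2.3.2) the subtracted term has expectation at most $C\Lambda/(Bd^4)$. The first term is positive. By (2.3.3) it is at least $v^{1/3}/(Cd^4)$ on $\mathcal A\cap\{1\le m\le2\}$, and under $E^*$ this event has probability at least $1/(CB)$.

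(d) Since $w^2\le S^2F$, (2.3.1) gives

$$w^2f^2\le S^2F^{-1/3}D^{-2}\le C\Theta^7M^{-2/3}(M^{1/3}+d)^{-4}.$$

Apply (2.3.2). The integral over $m<1$ is at most $Cd^{-4}\le Cd^{-3}$. The rest is at most

$$\int_0^\infty m^{-2/3}(m^{1/3}+d)^{-4}dm=d^{-3}.$$

Finally, $d^{-3}=(v^{1/3}+\Lambda)/d^4$. Q.E.D.

When $c$ is small compared with $\eta$, the term $v^{1/3}$ in (c) outweighs the corresponding term in (d). The next lemma controls the terms in $\Lambda$. It uses the fact that $\bar Y$ is widely dispersed when the slope is large.

**Lemma 3.** $\;E[(1+N^2)\Lambda/(Bd^4)]\le C\kappa^{-1}EG.$

**Proof.** Let $A=B+|a|$ and $y=(u-a)/B$. Then $y$ is standard normal and $E[N^2\mid u]\le1+y^2$. On $\{|y|\le1\}$ we have $v\le A$, and so $BG\ge(2A^{1/3}+\Lambda)^{-3}$. Hence

$$B\,EG\ge\min(A^{-1},\Lambda^{-3})/C.$$

Clearly $E[(1+N^2)\Lambda d^{-4}]\le2\Lambda^{-3}$. It remains to bound the same expectation by $C/(\kappa A)$.

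Where $|u|\ge A/2$, we have $\Lambda d^{-4}\le1/v\le2/(\kappa A)$. Where $|u|<A/2$, the inequality $A\le B+|u|+B|y|$ gives $A\le2B(1+|y|)$. There the density of $u$, weighted by $1+N^2$, is at most $(2+y^2)\varphi(y)/B\le C/A$. The result follows because

$$\int_{-\infty}^\infty\frac{\Lambda\,du}{(\Lambda+|\kappa u|^{1/3})^4}=\frac2\kappa.\qquad\text{Q.E.D.}$$

### 2.4 Inadmissibility of least squares when $n=4$.

**Theorem 1.** *Let $n=4$ in (2.1.2). There are absolute constants $\kappa,\eta,c_0\in(0,1]$ with the following property. For $0<c\le c_0$, for every $J\ne0$ and at every parameter point, the mean squared error matrix of $(\hat\alpha_0,\hat\beta_0)$ exceeds that of the estimator (2.2.1) by a positive definite matrix.*

**Proof.** Fix one constant $C\ge1$ for which Lemmas 2 and 3 hold, and take

$$\kappa=C^{-2},\qquad\eta=1/(16C^5),\qquad c_0=4\eta/C^2.$$

By Lemma 2(a) and (b), and since $2|\lambda|\le1+\lambda^2$,

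$$2I_1\ge(1+\lambda^2)(2/C-C\kappa)EG=(1+\lambda^2)EG/C.$$

By Lemma 2(c) and (d),

$$4\eta I_2-cI_3\ge E\left[\frac{(\lambda-N)^2}{Bd^4}\Big\{\Big(\frac{4\eta}C-cC\Big)v^{1/3}-(4\eta+c)C\Lambda\Big\}\right].$$

The coefficient of $v^{1/3}$ is nonnegative, and $4\eta+c\le8\eta$. Also $(\lambda-N)^2\le(1+\lambda^2)(1+N^2)$. Lemma 3 therefore gives

$$4\eta I_2-cI_3\ge-8\eta C^2\kappa^{-1}(1+\lambda^2)EG=-(1+\lambda^2)EG/(2C).$$

By Lemma 1,

$$\Delta\ge\frac{c}{2C}(1+\lambda^2)\,EG>0. \tag{2.4.1}$$

So the quadratic form of the difference of the two matrices is positive at $(1,z)$ for every $z$. Dividing (2.4.1) by $z^2$ and letting $z\to\infty$ shows that it is also positive at $(0,1)$. Q.E.D.

Each of the losses (i), (ii), (iii) is a nonzero, nonnegative definite quadratic form in the error. Hence (2.2.1) has everywhere lower risk than least squares in all three problems.

In the zero-mean model with $p=2$ and $n=4$, the theorem gives strictly lower risk conditionally on the first predictor. The unconditional risk of least squares is finite, so the inequality remains strict after averaging.

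## SECTION 3
## LIMITS OF THE IMPROVEMENT

### 3.1 Admissibility at the remaining sample sizes.

Fix $\sigma$ and the distribution of the predictors. Let $\theta$ be the vector of the $k$ coefficients, where $k=1$ or $2$, and let $\hat\theta_0$ be its least squares estimator. Given the predictors, $\xi=\hat\theta_0-\theta$ is centered normal and independent of the residuals. The joint distribution of $\xi$, the predictors and the residuals does not depend on $\theta$. Each of our losses has the form $\|P(\hat\theta-\theta)\|^2$ for a fixed matrix $P$. In this subsection $C$ may depend on the quantities held fixed.

The following lemma combines three known tools: Blyth's method [3], an inequality of the kind used by Eaton [8], and the recurrence test of Chung and Fuchs [6].

**Lemma 4.** *Suppose $\Pr(\|\xi\|>t)\le Ct^{-k-2}$ for all $t\ge1$. If the risk of $\hat\theta$ is at most that of $\hat\theta_0$ for all $\theta$, then $P\hat\theta=P\hat\theta_0$ almost surely.*

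**Proof.** Give $\theta$ the prior density $h^2$, where $h$ is bounded and square integrable. Write $h_\pm=h(x\pm\xi)$, and let $E'$ denote expectation over $\xi$ given the predictors. When $\hat\theta_0=x$, the posterior mean is $x+E'[\xi h_+^2]/E'h_+^2$. By the symmetry of $\xi$ and the Schwarz inequality,

$$\|E'[\xi h_+^2]\|^2=\tfrac14\|E'[\xi(h_+-h_-)(h_++h_-)]\|^2\le E'[\|\xi\|^2(h_+-h_-)^2]\;E'h_+^2.$$

The marginal density of $\hat\theta_0$ given the predictors is $E'h_+^2$. Hence the integrated risk of $\hat\theta_0$ exceeds that of any other estimator by at most

$$C\,E\Big[\|\xi\|^2\int(h_+-h_-)^2dx\Big]. \tag{3.1.1}$$

Let $\psi(\omega)=|\omega|$ if $k=1$, and $\psi(\omega)=\|\omega\|^2\log(1/\|\omega\|)$ if $k=2$. For $\|\omega\|<1/2$ the tail assumption gives

$$E[\|\xi\|^2\sin^2(\omega'\xi)]\le E\min(\|\xi\|^2,\|\omega\|^2\|\xi\|^4)\le C\psi(\omega).$$

With integrals taken over $1/j<\|\omega\|<1/2$, define

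$$s_j=\int\frac{d\omega}{\psi(\omega)},\qquad h_j(x)=\frac1{s_j}\int\frac{\cos(\omega'x)}{\psi(\omega)}\,d\omega.$$

In both dimensions $s_j\to\infty$, and so $h_j\to1$ pointwise. By Plancherel's theorem, (3.1.1) for $h=h_j$ is at most $C/s_j$, which tends to zero.

Suppose $P\hat\theta\ne P\hat\theta_0$ with positive probability. The distributions of the data are mutually absolutely continuous, so $(\hat\theta+\hat\theta_0)/2$ has strictly smaller risk than $\hat\theta_0$ at every $\theta$. By Fatou's lemma, the integral of this risk reduction against $h_j^2$ cannot tend to zero. This is a contradiction. Q.E.D.

Least squares has finite risk exactly when $n\ge k+2$. The next theorem covers all such sample sizes.

**Theorem 2.** *With the losses of section 2.1, the following hold.*

(a) *In the intercept model with one predictor and $n\ge4$, in each of problems (i), (ii), (iii), least squares is admissible if and only if $n\ge5$.*

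(b) *In the zero-mean model with two predictors and $n\ge4$, it is admissible if and only if $n\ge5$.*

(c) *In the zero-mean model with one predictor, it is admissible for every $n\ge3$.*

**Proof.** Inadmissibility at $n=4$ in (a) and (b) was shown in section 2.4.

In the intercept model,

$$\|\xi\|\le C\{|\epsilon_1|+(1+|N|)|\epsilon_2|/r\},\qquad r\sim\chi_{n-1}.$$

In the zero-mean model, each coordinate of $\xi$ is a normal variable divided by an independent $\chi_{n-k+1}$ variable. Since $\Pr(\chi_j<t)\le Ct^j$, in both models $\Pr(\|\xi\|>t)\le Ct^{-(n-k+1)}$ for $t\ge1$.

Thus Lemma 4 applies whenever $n\ge2k+1$, at every value of the parameters held fixed. An estimator whose risk nowhere exceeds that of least squares therefore has the same risk everywhere. Q.E.D.

### 3.2 Equivariant estimators when $n=4$.

We return to the intercept model. Call a fitted line $\hat y(z)$ *equivariant* if replacing each $Z_i$ by $sZ_i+t$, with $s>0$, changes it into $\hat y((z-t)/s)$. For a slope alone, this means that $\hat\beta$ changes into $\hat\beta/s$. No condition is imposed on the way the estimator depends on $Y$.

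Every line through the centroid whose slope is a function of $R^2$ times $\hat\beta_0$ is equivariant. The estimator (2.2.1) is not, because of the term $\log V$. We now show that some such feature is unavoidable.

**Theorem 3.** *In the intercept model with one predictor and $n=4$, consider problem (i) or problem (ii). An equivariant estimator whose risk nowhere exceeds that of least squares equals least squares almost surely.*

**Proof.** We treat problem (i) and set $\sigma=1$. An equivariant line has the form

$$\hat y(z)=\bar Y-g_1/2+(w-g_2)(z-\bar Z)/\sqrt V.$$

Here $g_1,g_2$ are functions of $u$, $w$, the unit vector $(Z-\bar ZJ)/\sqrt V$ and the residual vector. Four times the loss is

$$4(\epsilon_2-g_2)^2/r^2+\{\epsilon_1-g_1-N(\epsilon_2-g_2)/r\}^2. \tag{3.2.1}$$

*Reduction.* The unit vector and the residual vector have a fixed joint distribution and are independent of $(r,N,\epsilon_1,\epsilon_2)$. Average $g=(g_1,g_2)$ over them. Then average the result with its reflection $(g_1(u,-w),-g_2(u,-w))$, which has the same risk function with $b$ replaced by $-b$. By convexity, the risk still nowhere exceeds that of least squares.

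If the averaged $g$ vanishes, then strict convexity at $b=0$ shows that the original $g$ vanishes too. So we may assume that $g$ depends only on $(u,w)$, with $g_1$ even and $g_2$ odd in $w$.

*The risk inequality.* Now (3.2.1) is unchanged when $r$ and $\epsilon_2$ both change sign. We may therefore compute the risk by replacing $r$ with a standard normal variable $X$ and multiplying the loss by $X^2$. With $w=bX+\epsilon_2$, the hypothesis becomes

$$E[4g_2^2+(Xg_1-Ng_2)^2]\le2E[4\epsilon_2g_2+(X\epsilon_1-N\epsilon_2)(Xg_1-Ng_2)]. \tag{3.2.2}$$

By the Schwarz inequality the left side is bounded uniformly in $(a,b)$. This justifies the integrations that follow.

Put $x=w/B$ and $y=(u-a)/B$. There are variables $x',y'$ such that $x,y,x',y'$ are independent standard normal and

$$X=\frac{bx+x'}B,\quad\epsilon_2=\frac{x-bx'}B,\quad N=\frac{by+y'}B,\quad\epsilon_1=\frac{y-by'}B.$$

Then $X\epsilon_1-N\epsilon_2=x'y-xy'$. Integrating out $x'$ and $y'$ reduces the right side of (3.2.2) to $E[10xg_2+2yg_1]/B$. On the left we use

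$$X^2g_1^2\le(1+N^2)\{g_2^2+(Xg_1-Ng_2)^2\}.$$

The result is

$$E\Big[3g_2^2+\frac{X^2g_1^2}{1+N^2}\Big]\le\frac1{B^2}E[10wg_2+2(u-a)g_1]. \tag{3.2.3}$$

*Averaging over the parameters.* Fix $K\ge2$ and $\tau\ge4$. For $b>0$ with $2\le B\le\tau$, let $a$ be $N(0,K^2\tau^2-B^2)$. Then $q=u/(K\tau)$ is standard normal, and $(a,N,u)$ is independent of $(X,w)$. Also

$$E\Big[\frac{u-a}{B^2}\,\Big|\,u\Big]=\frac q{K\tau},\qquad E\Big[\frac1{1+N^2}\,\Big|\,u\Big]\ge\frac1{2+q^2},\qquad E[X^2\mid w]\ge\frac{1+w^2}{2B^2},$$

the second by Jensen's inequality. Insert these in (3.2.3), multiply by $2\pi K\tau^{1/4}B^{3/4}$, and integrate over $2\le B\le\tau$. Define

$$k_j(w)=\tau^{-3/4}\int_2^\tau B^{-1/4-2j}e^{-w^2/2B^2}dB,\qquad j=0,1.$$

With all double integrals taken with respect to $du\,dw$, we obtain

$$\begin{aligned}\iint e^{-q^2/2}(3k_0g_2^2-10wk_1g_2)&\le\iint e^{-q^2/2}\Big(\frac{2qk_0g_1}{K\tau}-\frac{(1+w^2)k_1g_1^2}{2(2+q^2)}\Big)\\&\le\frac C{K\tau}\int\frac{k_0^2\,dw}{(1+w^2)k_1}.\end{aligned} \tag{3.2.4}$$

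The last step maximizes the integrand over $g_1$. Here and below $C$ is absolute.

For $|w|\le\tau$, both $k_0$ and $\tau^{3/4}(1+|w|)^{5/4}k_1$ lie between $1/C$ and $C$. To see the lower bound on $k_1$, integrate over $[B_0,2B_0]$ with $B_0=\max(2,|w|/2)$.

For all $w$ we have $k_0\le\frac43e^{-w^2/2\tau^2}$ and $k_1\ge k_0/\tau^2$. The ratio $k_1/k_0$ is the mean of $B^{-2}$ under a measure tilted by $e^{-w^2/2B^2}$, so it decreases with $|w|$. Hence $k_1\le Ck_0/\tau^2$ for $|w|\ge\tau$. Together these bounds give

$$\int\frac{k_0^2\,dw}{(1+w^2)k_1}\le C\tau,\qquad\int\frac{w^2k_1^2}{k_0}\,dw\le\frac C\tau. \tag{3.2.5}$$

*Passage to the limit.* Let $Q_\tau=\iint e^{-q^2/2}k_0g_2^2$, which is finite. By (3.2.4), (3.2.5) and the Schwarz inequality,

$$3Q_\tau\le10\iint e^{-q^2/2}wk_1g_2+\frac CK\le C\sqrt{KQ_\tau}+\frac CK. \tag{3.2.6}$$

Let $\tau\to\infty$ with $K$ fixed. Then $Q_\tau$ stays bounded and $e^{-q^2/2}k_0\to4/3$ pointwise. By Fatou's lemma $g_2$ is square integrable on the plane.

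The functions $e^{-q^2/2}wk_1$ are bounded in $L^2$ by (3.2.5), and they tend to zero uniformly on bounded sets. They therefore tend to zero weakly in $L^2$. The first inequality in (3.2.6) now yields $4\iint g_2^2\le C/K$. Since $K$ is arbitrary, $g_2=0$.

Finally take $b=0$. Then (3.2.2) says that $u-g_1(u,w)$ is at least as good as $u\sim N(a,1)$ for estimating $a$, with $w$ an independent $N(0,1)$ variable. The admissibility of $u$ [3] and strict convexity give $g_1=0$.

For problem (ii), delete $g_1$ throughout. Inequality (3.2.3) is replaced by $Eg_2^2\le2E[wg_2]/B^2$, and the same argument gives $g_2=0$. Q.E.D.

### 3.3 Practicality of the estimator.

We have not evaluated the constant $C$ of section 2.4, and the values of $\kappa$, $\eta$ and $c$ supplied by the proof will be very small. By Theorem 3, any line that improves on least squares in problem (i) must also depend on a choice of origin or unit for the predictor. For these reasons we do not recommend (2.2.1) for use with data.

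We do not know the largest reduction in risk that a dominating estimator can achieve when $n=4$, and we have not found an explicit admissible estimator that dominates least squares.
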